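# Regret-Matching Beyond Correlated Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

In a correlated equilibrium no player gains by reacting to his own recommendation. We let a player react to the whole profile of mixed strategies, by any rule that is *nonexpansive* (1-Lipschitz in total variation). Immunity to all such rules defines a refinement of correlated equilibrium. We show that if all the players of a finite game apply regret-matching to a dense list of these rules, then the empirical distribution of play converges almost surely to this refinement. No fixed point is computed. With $N$ players, each having at most $m$ strategies and $K$ rules, a variant of the procedure reduces the expected maximal gain from the listed rules to $\varepsilon$ in $O((m+\log N)\log(3K)/\varepsilon^7)$ periods. The nonexpansive class is maximal. If any one map with Lipschitz constant above 1 is also admitted, and each player knows only his own payoffs and rules, then reaching accuracy $1/N$ takes $2^{N^{\Omega(1)}}$ periods in the worst case, whatever the procedure.

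## 1. Introduction

Correlated equilibrium and Nash equilibrium behave very differently under learning. Hart and Mas-Colell [1997] showed that the first is reached by regret-matching, in which players switch strategies with probabilities proportional to their regrets. For the second, all procedures in which players know only their own payoffs need exponential time in the worst case (Hart and Mansour [2010], Babichenko and Rubinstein [2017]).

This leaves open the ground in between. *How far past correlated equilibrium can simple adaptive play go, and what stops it?*

We measure progress by the deviations that become unprofitable. Suppose that a profile of mixed strategies is drawn at random and then played. A *rule* of a player assigns to each such profile a mixed strategy that he might use instead. Rules that only relabel his own strategies lead to correlated equilibrium, and arbitrary rules lead to mixtures of Nash equilibria. We grade rules by their *sensitivity*, the factor by which they can magnify a change in the profile. A rule is *nonexpansive* if this factor is at most 1. Relabeling one's own strategies is nonexpansive. So are imitating another player, best-replying to one draw from his mixed strategy, and many nonlinear rules.

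Our procedure is the following. Everyone keeps a moving average of each player's recent choices. Each player has a private list of rules. His regret for a rule is the extra payoff that he would have earned by always applying it to the moving average. In each period he follows a rule with probability proportional to its regret, weighted by a fixed coefficient. With the remaining probability he repeats his own choice from a randomly recalled recent period.

We prove three results about this framework.

First, when all players behave in this way and their rules are nonexpansive, all regrets vanish almost surely, in every finite game (the Main Theorem). With suitable countable lists, no nonexpansive rule is profitable in the limit.

Second, for finite lists, a variant needs a number of periods that is logarithmic in the number of players and in the number of rules (Theorem A).

Third, the class cannot be enlarged. Admit, besides the nonexpansive rules, any single map of sensitivity greater than 1. Then no procedure based on a player's own payoffs and rules converges in polynomial time (Theorem B). Thus sensitivity 1 is an exact threshold. This conclusion uses no complexity-theoretic assumption.

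The refinement has consequences for day-to-day behavior. In any limit of the procedure, each player either best-replies to the others' current mixed strategies, or earns strictly more than every constant strategy would give him. In several classes of games, including neighborhoods of the games of Shapley [1964] and Jordan [1993], play is close to a Nash equilibrium in all but a vanishing fraction of the periods (Theorem C).

The argument starts from Step M7 of Hart and Mas-Colell [1997], which shows that inertia makes a Markov chain almost stationary. The property of the chain that matters is that it does not expand distances. It need not be linear, and it need not act on each player separately. Inertia can therefore solve a joint fixed-point problem of which each player knows only his own component. The closest earlier work is Zhang et al. [2025], who introduce deviations depending on the whole profile and treat the affine ones by a centralized computation; see Section 6.

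Section 2 gives the model and the Main Theorem. Section 3 treats the speed of convergence, Section 4 the more sensitive rules, and Section 5 the implications for behavior. Section 6 discusses the literature and the limits of the results. The Main Theorem is proved in Appendix 1, and Theorem B in Appendix 2.

## 2. The Model and Main Result

The game $\Gamma$ has players $i=1,\dots,N$, finite strategy sets $S^i$ with $|S^i|\le m$ (where $m\ge2$), and payoff functions $u^i:S\to[0,1]$ on $S=\prod_iS^i$. Put $X^i=\Delta(S^i)$ and $X=\prod_iX^i$. Pure strategies are identified with unit vectors, payoffs are extended multilinearly, and $e^i$ is the uniform element of $X^i$. Logarithms are natural.

We use the norms
$$\|\xi^i\|=\tfrac12\sum_{k\in S^i}|\xi^i(k)|,\qquad \|\xi\|=\max_i\|\xi^i\|,$$
and write $|\cdot|_2$ for the Euclidean norm. The diameter of $X$ is at most 1. If the coordinates of $\xi^i$ sum to zero, then $\|\xi^i\|=\max_{A\subset S^i}\sum_{k\in A}\xi^i(k)$. Also,
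$$|u^i(x)-u^i(x')|\le\sum_l\|x^l-x'^l\|.\tag{2.1}$$

A *rule* of player $i$ is a Lipschitz map $r:X\to X^i$. Its *sensitivity* is its least Lipschitz constant, and it is *nonexpansive* if this is at most 1. The gain from $r$ at $x$ is
$$G^i(r,x):=u^i(r(x),x^{-i})-u^i(x).$$
Each player has a nonempty set $\Phi^i$ of rules, his *repertoire*. It may depend on his payoff function, and the others need not know it.

**Definition.** A probability measure $\nu$ on $X$ is a *$(\Phi,\varepsilon)$-equilibrium* if
$$\int G^i(r,x)\,d\nu(x)\le\varepsilon\quad\text{for all } i \text{ and all } r\in\Phi^i.$$
For $\varepsilon=0$ it is a *$\Phi$-equilibrium*. If in addition each $\Phi^i$ consists of all the nonexpansive rules, it is a *nonexpansive equilibrium*. The *outcome* of $\nu$ is the distribution $\psi_\nu(s):=\int\prod_ix^i(s^i)\,d\nu(x)$ on $S$.

For a player $l$ and a function $f:S^l\to S^i$, the *sampling rule* $(l,f)$ sends $x$ to the distribution of $f(s^l)$ when $s^l$ is drawn from $x^l$. Sampling rules are nonexpansive, and they include the constant rules. For $l=i$ the equilibrium condition reads
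$$\sum_s\psi_\nu(s)\,[u^i(f(s^i),s^{-i})-u^i(s)]\le0 .$$
Hence the outcome of a nonexpansive equilibrium is a correlated equilibrium (Aumann [1974]). Conversely, any measure concentrated on Nash equilibria is a $\Phi$-equilibrium for every $\Phi$.

Now let $\Gamma$ be played at times $t=1,2,\dots$. Given the history $h_{t-1}=(s_1,\dots,s_{t-1})$, the players draw the strategies $s^i_t$ independently from mixed strategies $x^i_t$. Only the pure strategies are observed. Define the moving average
$$y_0:=e,\qquad y_t:=(1-\eta_t)\,y_{t-1}+\eta_t\,s_t,\qquad \eta_t:=t^{-1/2}.\tag{2.2}$$
The regret of player $i$ for the rule $r$ is $R^i_t(r):=[D^i_t(r)]^+$, where $D_0^i(r):=0$ and
$$D^i_t(r):=\frac1t\sum_{\tau=1}^t\big[u^i(r(y_{\tau-1}),s^{-i}_\tau)-u^i(s_\tau)\big].\tag{2.3}$$

Let $\Phi^i$ be finite or countable, and fix coefficients $w^i(r)>0$ with $\sum_{r\in\Phi^i}w^i(r)\le1$. The procedure is
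$$x^i_{t+1}:=y^i_t+\sum_{r\in\Phi^i}w^i(r)\,R^i_t(r)\,\big[r(y_t)-y^i_t\big].\tag{2.4}$$
Since regrets lie in $[0,1]$, this is a mixed strategy. Let $\nu_t$ be the empirical distribution of $x_1,\dots,x_t$, and $z_t$ that of $s_1,\dots,s_t$. Measures on $X$ carry the weak topology.

> **Main Theorem.** *Suppose that every player has a finite or countable repertoire of nonexpansive rules and follows (2.4). Then, almost surely:*
>
> *(i) all regrets tend to $0$, and $\|x_{t+1}-y_t\|\to0$;*
>
> *(ii) $\nu_t$ converges to the set of $\Phi$-equilibria, and $z_t$ converges to the set of their outcomes.*
>
> *If each $\Phi^i$ is dense in the nonexpansive rules for the uniform norm, the $\Phi$-equilibria are exactly the nonexpansive equilibria.*

Some comments are in order.

(1) Countable dense repertoires exist by the Arzelà–Ascoli theorem, and they can be chosen independently of the payoffs. The consequences drawn in Section 5 need only a finite repertoire.

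(2) Take $\eta_t\equiv1$, equal coefficients $1/\mu$, and the rules "replace $j$ by $k$." Then (2.4) becomes the switching formula of Hart and Mas-Colell. Their regrets apply the replacement to the current strategy, whereas (2.3) applies it to past play.

(3) By (i), the mixed profile can be read, in the limit, from the public history. The moving average acts as the correlation device, and nobody gains by reacting to its entire signal with a rule in his repertoire.

(4) The refinement leaves room for correlation. Consider the Battle of the Sexes with payoffs $(1,\frac12)$ at the strategy pair $(1,1)$, $(\frac12,1)$ at $(0,0)$, and zero otherwise. Identify a mixed strategy with the probability of 1. Let $\nu$ put equal weights on $p=(1,\frac23)$ and $p'=(\frac13,0)$. For either player,
$$\int G^i(r,x)\,d\nu=\tfrac14\big[r(p)-r(p')-\tfrac23\big].$$
Since $\|p-p'\|=\frac23$, this is a nonexpansive equilibrium. Its outcome is uniform on $(1,1),(1,0),(0,0)$, which is not a mixture of Nash equilibria.

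## 3. The Speed of Convergence

For finite repertoires we use a variant, with exponential weights and a small tremble, that admits a direct quantitative analysis. Given $0<\varepsilon\le1$, put
$$\delta:=\varepsilon/10,\qquad\Lambda:=\log(N2^m),\qquad\eta:=\delta^4/\Lambda,\qquad\beta:=\delta^2\eta .$$
Use the constant step $\eta_t\equiv\eta$ in (2.2), and replace (2.4) by
$$x^i_{t+1}:=\delta e^i+(1-\delta)\sum_{r\in\Phi^i}q^i_t(r)\,r(y_t),\qquad q^i_t(r):=\frac{\exp(\beta tD^i_t(r))}{\sum_{r'\in\Phi^i}\exp(\beta tD^i_t(r'))}.\tag{3.1}$$

> **Theorem A.** *Suppose that every player has at most $K$ rules, all nonexpansive, and follows (3.1). Then for every $T\ge\Lambda\log(3K)/\delta^7$,*
> $$\mathbf E\Big[\max_{i}\max_{r\in\Phi^i}\Big[\int G^i(r,x)\,d\nu_T\Big]^+\Big]\le\varepsilon .$$

In each period a player evaluates each of his rules once and looks up at most $m$ of his own payoffs. The number of periods remains polynomial even if $K$ is exponential in $N$ and $m$.

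We use two standard facts (Cesa-Bianchi and Lugosi [2006, Theorem 2.2 and Appendix A]). First, exponential weights with parameter $\beta$, on $K$ alternatives with payoffs in $[0,1]$, earn over $T$ periods at least the total payoff of the best alternative minus $(\log K)/\beta+\beta T/8$. Second, consider $n$ sums of martingale differences, in each of which the $j$-th term lies, given the past, in an interval of length $c_j$. The expectation of their maximum is at most
$$\Big(\tfrac12\log n\sum_jc_j^2\Big)^{1/2}.\tag{3.2}$$

**Proof of Theorem A.** Write (3.1) as $x_{t+1}=P_t(y_t)$, where $P_t:X\to X$ is defined with the weights $q_t$ held fixed. The map $P_t$ has Lipschitz constant at most $1-\delta$. Since $q^i_{t+1}(r)\ge \exp(-\beta)\,q^i_t(r)$, we have $\|P_{t+1}(x)-P_t(x)\|\le\beta$ for all $x$.

Let $\bar y_0:=e$ and $\bar y_t:=(1-\eta)\bar y_{t-1}+\eta x_t$, and put $\zeta_t:=\|y_t-\bar y_t\|$. Then
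$$y_t-\bar y_t=\sum_{\tau\le t}\eta(1-\eta)^{t-\tau}(s_\tau-x_\tau).$$
So $\zeta_t$ is the maximum of at most $N2^m$ martingale sums, each with $\sum c_j^2\le\eta$. By (3.2), $\mathbf E\zeta_t\le\delta^2$.

Put $d_t:=\|P_t(\bar y_t)-\bar y_t\|$. From $\bar y_{t+1}=(1-\eta)\bar y_t+\eta P_t(y_t)$ we get
$$\|\bar y_{t+1}-\bar y_t\|\le\eta(d_t+\zeta_t),\qquad\|P_t(\bar y_t)-\bar y_{t+1}\|\le(1-\eta)d_t+\eta\zeta_t .$$
Therefore
$$d_{t+1}\le\beta+(1-\delta)\eta(d_t+\zeta_t)+(1-\eta)d_t+\eta\zeta_t\le(1-\eta\delta)d_t+2\eta\zeta_t+\beta .$$
Sum over $0\le t<T$ and use $d_0\le1$. This gives
$$\frac1T\sum_{t<T}\mathbf Ed_t\le\frac1{\eta\delta T}+2\delta+\frac{\beta}{\eta\delta}\le4\delta .$$
Since $\|x_{t+1}-y_t\|\le d_t+2\zeta_t$, it follows that
$$\frac1T\sum_{t=1}^T\mathbf E\|x_t-y_{t-1}\|\le6\delta.\tag{3.3}$$

The weights $q^i$ are exponential weights for the payoffs $u^i(r(y_{t-1}),s_t^{-i})$, and the tremble costs at most $\delta$ per period. Hence, on every history and for all $i$ and $r\in\Phi^i$,
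$$\frac1T\sum_{t=1}^T\big[u^i(r(y_{t-1}),s^{-i}_t)-u^i(x^i_t,s^{-i}_t)\big]\le\frac{\log K}{\beta T}+\frac\beta8+\delta\le3\delta .$$

Replace $s_t^{-i}$ by $x_t^{-i}$ on the left. The error is an average of martingale differences, each lying in an interval of length 2. By (3.2), the largest positive part of these errors over all pairs $(i,r)$ has expectation at most $(2\log(2NK)/T)^{1/2}\le\delta$. Next replace $r(y_{t-1})$ by $r(x_t)$. For every pair $(i,r)$ this changes the $t$-th term by at most $\|x_t-y_{t-1}\|$. The left side has now become $\int G^i(r,x)\,d\nu_T$. By (3.3), the total bound is $3\delta+\delta+6\delta=\varepsilon$. ∎

## 4. The Case of More Sensitive Rules

We first admit all rules whose sensitivity is slightly above 1. Put
$$a^i_k(x):=[u^i(k,x^{-i})-u^i(x)]^+,\qquad g^i(x):=\max_ka^i_k(x).$$
Thus $x$ is a Nash $\varepsilon$-equilibrium when $g^i(x)\le\varepsilon$ for all $i$. For $0<\theta\le1/m$, consider the following improvement map, in the tradition of Brown and von Neumann [1950] and Nash [1951]:
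$$b^i_\theta(x):=x^i+\theta\sum_{k\in S^i}a^i_k(x)\,(k-x^i).$$
By (2.1), each $a_k^i$ is $2N$-Lipschitz. Moreover,
$$b^i_\theta(x)-b^i_\theta(x')=\Big(1-\theta\sum_ka^i_k(x)\Big)(x^i-x'^i)+\theta\sum_k\big(a^i_k(x)-a^i_k(x')\big)(k-x'^i).$$
Hence $b^i_\theta$ is a rule of sensitivity at most $1+2\theta mN$. Its gain is
$$G^i(b^i_\theta,x)=\theta\sum_ka^i_k(x)^2\ge\theta\,g^i(x)^2.\tag{4.1}$$
Taking $\theta$ small yields:

**Proposition.** Let $L>1$, and let each $\Phi^i$ consist of all rules of sensitivity at most $L$. Then the $\Phi$-equilibria are exactly the measures concentrated on Nash equilibria.

One might still hope to admit a few selected rules of higher sensitivity and keep fast convergence. We show that no selection works.

Let $A^1,\dots,A^J,B$ be finite sets, and let
$$F:\Delta(A^1)\times\dots\times\Delta(A^J)\to\Delta(B)$$
be a Lipschitz map. An *$F$-rule* is a rule $x\mapsto F(x^{l_1},\dots,x^{l_J})$ of a player with strategy set $B$, where $l_1,\dots,l_J$ are distinct players with strategy sets $A^1,\dots,A^J$.

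A procedure is *uncoupled* if each $x^i_{t+1}$ is determined by $u^i$, $\Phi^i$, the history $h_t$, and private random draws of player $i$. It may be tailored to the strategy sets and to the desired accuracy. Its memory and computations are unrestricted.

> **Theorem B.** *Let $F$ be any Lipschitz map as above with sensitivity greater than $1$, and let $m:=\max\{2,|A^1|,\dots,|A^J|,|B|\}$. For infinitely many $N$ there are strategy sets $S^1,\dots,S^N$, each of size at most $m$, with the following property.*
>
> *Suppose that an uncoupled procedure makes $\nu_T$ a $(\Phi,1/N)$-equilibrium with probability at least $2/3$, for all payoff functions, whenever each $\Phi^i$ consists of one rule that is either nonexpansive or an $F$-rule. Then $T\ge2^{N^{1/12}}$.*

For players with two strategies, the theorem applies to $F(p)=\min\{1,\,1.01p\}$. It also applies to $F(p)=p^2$ and $F(p,p')=pp'$, which describe reactions to two draws in place of one. By contrast, $F(p,p')=\min\{p,p'\}$ is nonexpansive and falls under Theorem A.

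Combining Theorems A and B with Markov's inequality gives the threshold.

> **Corollary.** *Let $\mathcal F$ be any family of Lipschitz maps from finite products of simplices to simplices. Allow repertoires of up to $K$ rules, each nonexpansive or an $F$-rule with $F\in\mathcal F$. Uncoupled procedures can reach a $(\Phi,\varepsilon)$-equilibrium with probability $2/3$, in all games, within a number of periods polynomial in $N,m,K$ and $1/\varepsilon$, if and only if every $F\in\mathcal F$ is nonexpansive.*

## 5. Correlation and Day-to-Day Play

The *basic rules* of player $i$ are his sampling rules together with
$$r^i_k:=\frac{2N}{2N+1}\,k+\frac1{2N+1}\,b^i_{1/m},\qquad k\in S^i .$$
All are nonexpansive, and there are at most $Nm^m+m$ of them. For this repertoire the bound of Theorem A is polynomial in $m$, $\log N$ and $1/\varepsilon$.

The *premium* of player $i$ under $\nu$ is
$$\pi^i:=\int u^i(x)\,d\nu-\max_{k\in S^i}\int u^i(k,x^{-i})\,d\nu .$$
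It depends only on the outcome of $\nu$.

The *ring game* with $N,m\ge2$ has $S^i=\mathbb Z_m$. Player $i<N$ receives 1 if $s^i=s^{i+1}$, player $N$ receives 1 if $s^N=s^1+1$, and all other payoffs are 0. Up to relabeling, the cases $(N,m)=(2,2),(2,3),(3,2)$ are matching pennies, Shapley's game and Jordan's game.

> **Theorem C.** *Let each $\Phi^i$ contain the basic rules, and let $\nu$ be a $\Phi$-equilibrium. Then for every player $i$,*
> $$\int g^i(x)^2\,d\nu\le2Nm\,\pi^i.\tag{5.1}$$
> *Moreover, $\nu$ is concentrated on Nash equilibria in each of the following cases:*
>
> *(i) $\Gamma$ has a unique correlated equilibrium;*
>
> *(ii) there are $c\in X$ and $\lambda^i>0$ with $\sum_i\lambda^i[u^i(c^i,s^{-i})-u^i(s)]\ge0$ for all $s\in S$, as in any two-person constant-sum game;*
>
> *(iii) the payoffs of $\Gamma$ are sufficiently close to those of a ring game.*

**Proof.** Let $k$ attain the maximum in the definition of $\pi^i$. By (4.1),
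$$0\ge(2N+1)\int G^i(r^i_k,x)\,d\nu\ge-2N\pi^i+\frac1m\int g^i(x)^2\,d\nu ,$$
which is (5.1). In case (i), the outcome of $\nu$ is the distribution of a Nash equilibrium, so all premiums are zero. In case (ii), integration gives $\sum_i\lambda^i\pi^i\le0$. Premiums are nonnegative by (5.1), so again all are zero. In both cases (5.1) completes the argument.

For (iii), let $v^i(x):=(u^i(k,x^{-i}))_{k\in S^i}$. In the ring game $v(x)=\Pi x$, where $\Pi$ permutes the $Nm$ coordinates in a single cycle. Hence
$$\langle\xi,\Pi\xi\rangle\le\gamma|\xi|_2^2,\qquad\gamma:=\cos\frac{2\pi}{Nm}\in[0,1),$$
whenever the coordinates of $\xi$ sum to zero. A Nash equilibrium $x$ of the ring game satisfies $0\ge\langle\Pi x-x,\Pi x\rangle=\frac12|\Pi x-x|_2^2$, so $x=e$.

Let the payoffs of $\Gamma$ be within $\alpha$ of those of the ring game, and let $c$ be a Nash equilibrium of $\Gamma$. Put $\lambda:=(1+\gamma)/2$. For small $\alpha$, upper semicontinuity of the Nash correspondence places $c$ so close to $e$ that $c$ and $c-\lambda\Pi c$ have positive coordinates. Then
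$$r^i(x):=(c-\lambda\Pi c)^i+\lambda(\Pi x)^i$$
is a convex combination of sampling rules, so $\int G^i(r^i,x)\,d\nu\le0$.

Write $\xi=x-c$. Each vector $v^i(c)$ has equal coordinates, because $c$ is completely mixed. Also $|v(x)-v(c)-\Pi\xi|_2\le C\alpha|\xi|_2$, with $C$ depending only on $N$ and $m$. Consequently
$$\sum_iG^i(r^i,x)=\langle\lambda\Pi\xi-\xi,\;v(x)-v(c)\rangle\ge(\lambda-\gamma-2C\alpha)\,|\xi|_2^2 .$$
For small $\alpha$ the coefficient is positive, so $\nu$ is the point mass at $c$. ∎

In cases (i)–(iii), the Main Theorem thus has the following consequence when the repertoires contain the basic rules. Almost surely, for every $\varepsilon>0$, the fraction of periods in which $x_t$ is within $\varepsilon$ of a Nash equilibrium tends to 1. In particular, the procedure excludes the correlated equilibrium of Shapley's game that is uniform on the six cells in which someone is paid.

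## 6. Discussion

(a) *Regret for transformations of one's own strategy.* Procedures leading to correlated equilibrium are due to Foster and Vohra [1997], Fudenberg and Levine [1999], and Hart and Mas-Colell [1997]. Regret for general families of transformations was developed by Greenwald and Jafari [2003], Lehrer [2003], Stoltz and Lugosi [2007], and Gordon, Greenwald and Marks [2008]. We borrow from this literature the scheme of averaging the transformations and playing a fixed point of the average. The weighting of countably many regrets follows Lehrer. The idea of leaving the fixed point to inertia is that of Hart and Mas-Colell; Zhang et al. [2024] also replace fixed points by iteration. In these works each player's fixed-point problem involves only his own strategy.

(b) *Rules that depend on the whole profile.* Our $\Phi$-equilibria are a special case of the expected variational inequalities of Zhang et al. [2025]; see also Ahunbay [2025]. Zhang et al. show that affine deviations define a strict refinement of correlated equilibrium, the *anonymous linear correlated equilibria*. They compute it in polynomial time, using fixed points of the joint affine map. They also show that unrestricted deviations give back the variational inequality, and that the problem with quadratic deviations is PPAD-hard. We add three things: the passage from affine to nonexpansive rules, an uncoupled procedure that observes only pure strategies, and the maximality of the class.

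The first of these changes the set of outcomes. To see this, note that every affine rule is a mixture of sampling rules. Indeed, write its $k$-th coordinate at pure profiles as $c_k+\sum_lc_{k,l}(s^l)$, where each $c_{k,l}$ has minimum 0. Then $c_k\ge0$, and $\sum_kc_{k,l}(s^l)$ does not depend on $s^l$.

Now let players 1, 2 and 3 choose bits, each receiving 1 if their sum is even and 0 otherwise. Player 4 either takes a safe payoff of $0.6$, or names an even triple and receives 1 if it is played and 0 otherwise. Let $\nu$ be uniform on the four even triples, with player 4 playing safe. One draw lets him guess correctly with probability at most $1/2$, so no affine rule is profitable. Any measure with the same outcome is concentrated on the same four pure profiles. There $g^4=0.4$, while $\pi^4=0$. By (5.1), the basic rules exclude this outcome.

(c) *Procedures leading to Nash equilibrium.* Uncoupled procedures can reach approximate Nash play in most periods, either by random search (Foster and Young [2006]) or through common forecasts computed as Brouwer fixed points (Kakade and Foster [2004], Foster and Hart [2018]). Such guarantees, for general games, are subject to the exponential lower bounds mentioned in Section 1. Our procedures use neither device.

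The impossibility theorem of Hart and Mas-Colell [2003] for games near Jordan's concerns dynamics whose state is the current mixed profile alone, so it does not apply to (2.4). Shamma and Arslan [2005] showed that additional state variables can stabilize such equilibria locally. Inequality (5.1) is in the spirit of Anagnostides et al. [2022], who show that in two-person games optimistic mirror descent either approaches a Nash equilibrium or yields strictly negative regrets.

(d) *Limits of the results.* The convergence theorems assume that all players follow the procedure. They concern empirical distributions, and do not assert that $x_t$ converges. The exponent 7 in Theorem A is not claimed to be optimal. Theorem B uses the privacy of the repertoires, although in its proof the only rules that carry private information are nonexpansive. Finally, the Main Theorem handles all nonexpansive rules at once, while the polynomial bound is for finite repertoires. We do not know whether an approximate equilibrium for the entire class can be reached in polynomially many periods.

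## Appendix 1. Proof of the Main Theorem

We use the following bound for Krasnosel'skiĭ–Mann iterations (Cominetti, Soto and Vaisman [2014, Theorem 1]). Let $P$ be a nonexpansive self-map of a convex subset of diameter at most 1 of a normed space. If $v_j=(1-\alpha_j)v_{j-1}+\alpha_jP(v_{j-1})$ with $\alpha_j\in[0,1]$, then
$$\|P(v_n)-v_n\|\le\Big(\pi\sum_{j=1}^n\alpha_j(1-\alpha_j)\Big)^{-1/2}.\tag{A.1}$$

Define $P_t:X\to X$ by
$$P^i_t(x):=x^i+\sum_{r\in\Phi^i}w^i(r)R^i_t(r)\,[r(x)-x^i],$$
so that $x_{t+1}=P_t(y_t)$. Let $\bar y_0:=e$ and $\bar y_t:=(1-\eta_t)\bar y_{t-1}+\eta_tx_t$. For a fixed player $i$, whose index we omit, put
$$A_t(r):=u(r(y_{t-1}),s_t^{-i})-u(s_t),$$
$$\rho_t:=\sum_rw(r)R_t(r)^2,\qquad B_{t+1}:=\sum_rw(r)R_t(r)A_{t+1}(r).$$
The proof has six steps.

- *Step M1:* $P_t$ is nonexpansive, and $\|P_\tau(x)-P_t(x)\|\le2(\tau-t)/t$ for all $x$ and $\tau\ge t\ge1$.
- *Step M2:* $\|y_t-\bar y_t\|\to0$ a.s.
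- *Step M3:* $\|x_{t+1}-y_t\|\to0$ a.s.
- *Step M4:* $(t+1)^2\rho_{t+1}\le t^2\rho_t+2tB_{t+1}+1$, and $|\mathbf E[B_{t+1}\mid h_t]|\le\|x_{t+1}-y_t\|$.
- *Step M5:* $R_t(r)\to0$ a.s. for every $r$.
- *Step M6:* $D_t(r)-\int G(r,x)\,d\nu_t\to0$ for every $r$, and $z_t-\psi_{\nu_t}\to0$, a.s.

The idea is that three time scales separate. Strategies are drawn in every period, the moving average changes over about $\sqrt t$ periods, and the regrets change over about $t$ periods. On the middle scale the sampling noise has averaged out (M2) and the map $P_t$ is nearly constant (M1). The moving average therefore follows an inertial iteration of one nonexpansive map, and becomes almost fixed under it (M3). At an exact fixed point, the condition of Blackwell [1956] holds for all players at once. Step M4 is the approximate version of this fact, and the remaining steps draw the conclusions.

• *Proof of Step M1.* Each $P^i_t$ is a convex combination of nonexpansive maps, and the norm on profiles is the maximum over players. For the second claim, $|A_j(r)|\le1$ and
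$$\tau\,(D_\tau(r)-D_t(r))=\sum_{t<j\le\tau}(A_j(r)-D_t(r)).$$
So each regret changes by at most $2(\tau-t)/t$. Finally, $\sum_rw(r)\le1$. ∎

• *Proof of Step M2.* We have $y_t-\bar y_t=\sum_{\tau\le t}c_{\tau,t}(s_\tau-x_\tau)$, where the numbers $c_{\tau,t}:=\eta_\tau\prod_{\tau<j\le t}(1-\eta_j)$ sum to 1. For $\tau<t$,
$$c_{\tau,t}/c_{\tau+1,t}=(\sqrt{\tau+1}-1)/\sqrt\tau\le1 .$$
Hence $c_{\tau,t}\le\eta_t$ and $\sum_\tau c_{\tau,t}^2\le t^{-1/2}$. Apply the Azuma–Hoeffding inequality to each player and each subset of his strategies:
$$\mathbf P\big[\|y_t-\bar y_t\|>t^{-1/5}\big]\le N2^m\exp(-2t^{1/10}).$$
The Borel–Cantelli lemma completes the proof. ∎

• *Proof of Step M3.* Fix a path on which M2 holds, and an integer $n\ge1$. For large $t$, let $t_0<t$ be the largest integer with $\sum_{t_0<\tau\le t}\eta_\tau\ge n$. This sum is at most $n+1$, so $t-t_0\le(n+1)\sqrt t$. Write $P:=P_{t_0}$. By M1 and M2,
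$$\kappa_t:=\max_{t_0\le\tau\le t}\|P_\tau(y_\tau)-P(\bar y_\tau)\|\longrightarrow0\quad\text{as }t\to\infty .$$

Let $v_{t_0}:=\bar y_{t_0}$ and $v_\tau:=(1-\eta_\tau)v_{\tau-1}+\eta_\tau P(v_{\tau-1})$ for $t_0<\tau\le t$. Since $P$ is nonexpansive,
$$\|\bar y_\tau-v_\tau\|\le\|\bar y_{\tau-1}-v_{\tau-1}\|+\eta_\tau\kappa_t ,$$
and so $\|\bar y_t-v_t\|\le(n+1)\kappa_t$. For large $t$ all these steps satisfy $\eta_\tau\le1/2$, so (A.1) gives $\|P(v_t)-v_t\|\le n^{-1/2}$. Therefore
$$\|x_{t+1}-y_t\|\le\kappa_t+\|P(\bar y_t)-\bar y_t\|+\|\bar y_t-y_t\|\le(2n+3)\kappa_t+n^{-1/2}+\|\bar y_t-y_t\| .$$
Let $t\to\infty$, and then $n\to\infty$. ∎

• *Proof of Step M4.* Apply $([a+b]^+)^2\le([a]^++b)^2$ with $a=tD_t(r)$ and $b=A_{t+1}(r)$. Multiplying by $w(r)$ and summing gives the first claim.

For the second, put $p:=\sum_rw(r)R_t(r)\in[0,1]$. By (2.4),
$$\sum_rw(r)R_t(r)\,[r(y_t)-x^i_{t+1}]=(1-p)(x^i_{t+1}-y^i_t).$$
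The players randomize independently given $h_t$, so
$$\mathbf E[B_{t+1}\mid h_t]=(1-p)\,\big[u(x_{t+1})-u(y^i_t,x^{-i}_{t+1})\big].$$
Now use (2.1). ∎

• *Proof of Step M5.* Summing the inequality of M4 gives
$$\rho_T\le\frac2{T^2}\sum_{t<T}t\,\|x_{t+1}-y_t\|+\frac2{T^2}\sum_{t<T}t\,\big(B_{t+1}-\mathbf E[B_{t+1}\mid h_t]\big)+\frac1T .$$
The first term tends to 0 by M3. The second tends to 0 a.s. by the strong law for martingales, since $|B_{t+1}|\le1$ and $\sum_tt^2/t^4<\infty$. Thus $\rho_T\to0$, and each $w(r)$ is positive. ∎

• *Proof of Step M6.* We have
$$\mathbf E[A_\tau(r)\mid h_{\tau-1}]=u(r(y_{\tau-1}),x^{-i}_\tau)-u(x_\tau),$$
which differs from $G(r,x_\tau)$ by at most $\|x_\tau-y_{\tau-1}\|$. The first claim follows from M3 and the strong law for bounded martingale differences. The second follows from the same law applied to the indicators of the events $s_\tau=s$. ∎

Steps M3 and M5 prove (i). There are only countably many pairs $(i,r)$. So by M5 and M6, almost surely $\limsup_t\int G^i(r,x)\,d\nu_t\le0$ for all of them. Each $G^i(r,\cdot)$ is continuous, so every limit point of $(\nu_t)$ is a $\Phi$-equilibrium. Compactness of $\Delta(X)$, continuity of $\nu\mapsto\psi_\nu$, and M6 now give (ii). The last assertion of the theorem follows from $|G^i(r,x)-G^i(r',x)|\le\|r(x)-r'(x)\|$. ∎

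## Appendix 2. Proof of Theorem B

We use the following theorem of Babichenko and Rubinstein [2017] (Theorem 2.2 of the arXiv version, where it is proved even when the payoff functions are divided between just two parties). There is $\varepsilon_0\in(0,1)$ such that, for all large $n$, the following holds. Let $n$ parties each know one payoff function of an $n$-person game with two strategies per player and payoffs in $[0,1]$. Any randomized protocol that finds a Nash $\varepsilon_0$-equilibrium with probability at least $2/3$ must, in the worst case, communicate at least $2^{\varepsilon_0n}$ bits.

Let $\Gamma_0$ be such a game, with payoffs $u^i_0$. Let $L>1$ be the sensitivity of $F$. We identify $\Delta(\{0,1\})$ with $[0,1]$, on which our norm is the absolute value, and write $\operatorname{clip}$ for truncation to $[0,1]$. Constants, including $C$ and those in $O(\cdot)$, depend only on $F$ and $\varepsilon_0$. For a constant $\alpha$ to be chosen, call a number *$\sigma$-low* if it is at most $\alpha\sigma$, and *$\sigma$-high* if it is at least $(1-\alpha)\sigma$.

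- *Step B1:* There are constants $\alpha\in(0,1/4)$, $\lambda>1$ and $\sigma_*\in(0,1)$ such that, for every $0<\sigma\le\sigma_*$, there are nonexpansive maps
$$\mathrm{in}_\sigma:[0,1]\to\prod_j\Delta(A^j),\qquad\mathrm{out}_\sigma:\Delta(B)\to[0,1]$$
for which $\mathrm{out}_\sigma\circ F\circ\mathrm{in}_\sigma$ is $0$ at $\sigma$-low arguments and at least $\lambda\sigma$ at $\sigma$-high arguments.

- *Step B2:* There is a system of $V=O(n\log n)$ equations $x^v=Q^v(x)$, one for each variable $v$, with the following properties. Each variable ranges over a simplex with at most $m$ vertices. Each $Q^v$ is nonexpansive or is $F$ applied to distinct other variables. Each $u^i_0$ enters only one equation, a different one for each $i$, and the rest of the system is independent of $\Gamma_0$. Finally, there is $\kappa>0$ with $1/\kappa=O(n)$ such that any $x$ satisfying all the equations within $\kappa$ yields, by a fixed decoding, a Nash $(\varepsilon_0/2)$-equilibrium of $\Gamma_0$.

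The next step describes how one player, the *monitor*, makes another obey an equation. Let $a$ and $a'$ have the same strategy set. Let $r$ be a rule of $a$ with sensitivity at most $L$. Let $\hat r:S\to X^a$ be independent of $s^a$ and $s^{a'}$, and let $\bar r(x)$ be its expectation under $x$. Put $c:=1/(m(1+L))$ and
$$W(s):=\langle s^{a'},\,s^a-\hat r(s)\rangle,\qquad u^a:=\frac{1-W}2,\qquad u^{a'}:=\frac{1+W}2,$$
$$r'(x):=e^{a'}+c\,(x^a-r(x)).\tag{A.2}$$

- *Step B3:* The map $r'$ is a nonexpansive rule of $a'$. If $\int G^a(r,x)\,d\nu\le\varepsilon$ and $\int G^{a'}(r',x)\,d\nu\le\varepsilon$, then
$$\int\|x^a-r(x)\|^2d\nu\le C\Big(\varepsilon+\int\|r(x)-\bar r(x)\|\,d\nu\Big).$$

- *Step B4:* For large $n$ there is a game with $N$ players, $n^9\le N\le n^{11}$, each having at most $m$ strategies and one rule, which is nonexpansive or an $F$-rule. Its players include one for each variable of B2. Every finitely supported $(\Phi,1/N)$-equilibrium has a point in its support that satisfies all the equations of B2 within $\kappa$.

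- *Step B5:* For these strategy sets, any procedure as in Theorem B has $T\ge2^{N^{1/12}}$.

Here is the plan. A map that expands some segment also expands a segment of every small length, so it amplifies weak signals (B1). A nonexpansive rule can report a player's best reply in $\Gamma_0$ as a signal of size about $1/n$. A chain of $O(\log n)$ amplifiers restores that signal to constant size (B2). The difficulty is that equilibrium constrains only averages under $\nu$, while we need all the equations to hold at a single point. In B3, the gains of a player and his monitor add up to a square, apart from a small error, and this gives pointwise control. Payoffs must be multilinear, so the nonlinear equations are fed to them through the empirical frequencies of many copies (B4). Encoding equations by small groups of players is familiar from Daskalakis, Goldberg and Papadimitriou [2009]; here the encoding must also withstand correlation.

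• *Proof of Step B1.* Choose points $a,b$ in the domain of $F$ with $D:=\|a-b\|>0$ and $\|F(a)-F(b)\|=\lambda_0D$, where $\lambda_0>1$. Choose $\alpha\in(0,1/4)$ so that $\lambda:=\lambda_0(1-3\alpha)>1$, and put $\sigma_*:=\alpha D$.

Given $\sigma\le\sigma_*$, let $q:=\lceil D/((1-2\alpha)\sigma)\rceil$. Then $q\le(1+\alpha)D/((1-2\alpha)\sigma)$, and so
$$(1-3\alpha)\sigma\le D/q\le(1-2\alpha)\sigma .$$
Divide the segment $[a,b]$ into $q$ equal parts. By the triangle inequality, one part $[a',b']$ satisfies $\|F(a')-F(b')\|\ge\lambda_0D/q\ge\lambda\sigma$. Let $B_0\subset B$ be the set of coordinates on which $F(b')$ exceeds $F(a')$. Define
$$\varphi_\sigma(\omega):=\operatorname{clip}\frac{\omega-\alpha\sigma}{(1-2\alpha)\sigma},$$
$$\mathrm{in}_\sigma(\omega):=a'+\varphi_\sigma(\omega)(b'-a'),\qquad\mathrm{out}_\sigma(f):=\big[f(B_0)-F(a')(B_0)\big]^+ .$$
Both maps are nonexpansive, the first because $\|b'-a'\|\le(1-2\alpha)\sigma$. The map $\mathrm{in}_\sigma$ sends low arguments to $a'$ and high arguments to $b'$. The corresponding final values are $0$ and $\|F(a')-F(b')\|$. ∎

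• *Proof of Step B2.* Let $H$ be the least positive integer with $\lambda^{-H}\le\varepsilon_0/(4n)$, and put $\sigma_h:=\lambda^{h-H}\sigma_*$ for $0\le h\le H$. Then $H=O(\log n)$ and $1/\sigma_0=O(n)$.

For each player $i$ of $\Gamma_0$, introduce variables $\omega_{i,h}\in[0,1]$ for $0\le h\le H$. For $1\le h\le H$, introduce also $a_{i,h,j}\in\Delta(A^j)$, $1\le j\le J$, and $f_{i,h}\in\Delta(B)$. The decoding is $p^i:=\varphi_{\sigma_*}(\omega_{i,H})$. Put $d^i(p):=u^i_0(1,p^{-i})-u^i_0(0,p^{-i})$. The equations are
$$\omega_{i,0}=\sigma_0\operatorname{clip}\big(\tfrac12+d^i(p)/\varepsilon_0\big)$$
and, for $1\le h\le H$,
$$a_{i,h,j}=\mathrm{in}^j_{\sigma_{h-1}}(\omega_{i,h-1}),\qquad f_{i,h}=F(a_{i,h,1},\dots,a_{i,h,J}),\qquad\omega_{i,h}=\mathrm{out}_{\sigma_{h-1}}(f_{i,h}),$$
where $\mathrm{in}^j$ is the $j$-th component of $\mathrm{in}$. The function $d^i$ is $2n$-Lipschitz, and $\varphi_{\sigma_*}$ is $(2/\sigma_*)$-Lipschitz. So the right side of the first equation has sensitivity at most $4n\sigma_0/(\varepsilon_0\sigma_*)\le1$.

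Put $\kappa:=\alpha\sigma_0/(L+2)$, and suppose that all the equations hold within $\kappa$. Then
$$\big|\omega_{i,h}-(\mathrm{out}_{\sigma_{h-1}}\circ F\circ\mathrm{in}_{\sigma_{h-1}})(\omega_{i,h-1})\big|\le(L+2)\kappa\le\alpha\sigma_h .$$
By B1, if $\omega_{i,h-1}$ is $\sigma_{h-1}$-high then $\omega_{i,h}$ is $\sigma_h$-high, and the same holds for "low."

If $d^i(p)\ge\varepsilon_0/2$, then $\omega_{i,0}$ is $\sigma_0$-high. Hence $\omega_{i,H}$ is $\sigma_*$-high, and $p^i=1$. Likewise $d^i(p)\le-\varepsilon_0/2$ gives $p^i=0$. In the remaining case, every mixed strategy of $i$ is within $\varepsilon_0/2$ of the best payoff. ∎

• *Proof of Step B3.* The coordinates of $r'(x)$ sum to 1 and are at least $1/m-c\ge0$. The sensitivity of $r'$ is at most $c(1+L)\le1$. Also $|W|\le1$, so the payoffs lie in $[0,1]$.

By independence, the expectation of $W$ under $x$ is $\langle x^{a'},x^a-\bar r(x)\rangle$, and $\bar r$ depends on neither $x^a$ nor $x^{a'}$. Thus
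$$2G^a(r,x)=\langle x^{a'},\,x^a-r(x)\rangle,\qquad 2G^{a'}(r',x)=\langle r'(x)-x^{a'},\,x^a-\bar r(x)\rangle .$$
Add these, and note that $e^{a'}$ is orthogonal to $x^a-r(x)$:
$$2G^a(r,x)+2G^{a'}(r',x)=c\,|x^a-r(x)|_2^2+\langle r'(x)-x^{a'},\,r(x)-\bar r(x)\rangle .$$
The last term is at least $-2\|r(x)-\bar r(x)\|$. Integrate, and use $\|\xi^a\|^2\le(m/4)|\xi^a|_2^2$. ∎

• *Proof of Step B4.* Put $M:=n^9$. For each variable $v$ of B2, create a *principal*, also called $v$, and *copies* $v_1,\dots,v_M$. The mixed strategies of all of them range over the simplex of $v$. Give each principal and each copy a monitor of his own. The number of players is $N=2V(M+1)$, which lies between $n^9$ and $n^{11}$ for large $n$. Each monitored player has one rule $r$, and the payoffs and the monitor's rule are given by (A.2), with the following choices.

For the copy $v_j$, take $r(x)=x^v$ and $\hat r(s)=s^v$. For the principal $v$, take $r(x)=Q^v(x)$, evaluated at the principals' mixed strategies, and
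$$\hat r(s)=Q^v(\hat s),\qquad\text{where }\ \hat s^{w}:=\frac1M\sum_{j=1}^Ms^{w_j}\ \text{ for each variable }w .$$
In both cases $\hat r$ does not depend on the strategy of the player or of his monitor. All the rules are nonexpansive or $F$-rules.

Let $\nu$ be a finitely supported $(\Phi,1/N)$-equilibrium. For a copy we have $\bar r=r$. So B3, the bound $1/N\le1/M$, and the Cauchy–Schwarz inequality give
$$\int\|x^{w_j}-x^w\|\,d\nu=O(M^{-1/2}).$$
Under any $x\in X$ the copies randomize independently, so each coordinate of $\hat s^w$ has variance at most $1/M$. Hence, for a principal,
$$\|r(x)-\bar r(x)\|\le L\sum_w\mathbf E_x\|\hat s^w-x^w\|\le L\sum_w\Big(\frac m{\sqrt M}+\frac1M\sum_j\|x^{w_j}-x^w\|\Big).$$
The integral of this with respect to $\nu$ is $O(VM^{-1/2})$. Applying B3 to all the principals, we obtain
$$\int\sum_v\|x^v-Q^v(x)\|^2\,d\nu=O(V^2M^{-1/2})=O(n^{-5/2}\log^2n).$$
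For large $n$ this is less than $\kappa^2$. So at some point of the support every equation holds within $\kappa$. ∎

• *Proof of Step B5.* The strategy sets in B4 do not depend on $\Gamma_0$. The function $u^i_0$ enters only the payoffs and rules of the principal $\omega_{i,0}$ and of his monitor.

The $n$ parties can therefore simulate the given procedure. Party $i$ simulates these two players, and party 1 also simulates all the players whose data do not depend on $\Gamma_0$. In each period they broadcast the realized pure strategies, which takes $O(N)$ bits.

Party 1 knows the mixed strategies of all the principals $\omega_{i,H}$, and hence the decoded profile $p_t$ of period $t$. He broadcasts it, rounded to within $\varepsilon_0/(4n)$ in each coordinate. Each party then broadcasts one bit, stating whether his player in $\Gamma_0$ is within $\varepsilon_0$ of his best payoff at the rounded profile. The output is the first profile that all approve.

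Any output is a Nash $\varepsilon_0$-equilibrium. With probability at least $2/3$, the measure $\nu_T$ is a $(\Phi,1/N)$-equilibrium. In that case, by B4 and B2, some $p_t$ with $t\le T$ is a Nash $(\varepsilon_0/2)$-equilibrium. Its rounding is approved, because the gain from a best reply is $2n$-Lipschitz.

The protocol uses $O(TN)$ bits. The theorem of Babichenko and Rubinstein therefore gives, for large $n$,
$$T\ge\frac{2^{\varepsilon_0n}}{Cn^{11}}\ge2^{n^{11/12}}\ge2^{N^{1/12}}.\qquad∎$$
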